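# Locally Private Pairwise Learning: Optimal Rates and a Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise losses, such as those of metric learning and AUC maximization, compare the records of two people. With a trusted curator, they can be learned privately at the same worst-case rates as pointwise losses. We study the local model, in which no party can evaluate a pairwise loss. Suppose that records lie in $[0,1]^m$ and that the gradient of a convex loss is $s$-Hölder in the records. We show that, up to logarithmic factors and in the worst case over the parameter dimension, the optimal population error with $n$ users and privacy parameter $\epsilon$ is
$$(n\epsilon^2)^{-\min\{\frac{2s}{m},\ \frac14+\frac{s}{2m},\ \frac12\}}.$$
For strongly convex losses it is the square of this quantity. Pairwise learning is therefore polynomially harder than pointwise learning exactly when $s<m/6$. We obtain the corresponding rates for losses of every fixed order. We also characterize the local sample complexity of **every** convex Lipschitz loss on $N$ possible records, at error $\beta$, up to a factor $O(\beta^{-3}\log^2N)$. As an application, metric learning with the hinge loss on $d$ binary features takes $2^{(1/2+o(1))d}/\epsilon^2$ users.

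## 1 Introduction

Many learning tasks ask for a relation between two records. Metric learning seeks a distance under which similar records are close, and AUC maximization seeks a score that ranks positive records above negative ones. The risk in such a *pairwise learning* problem is an expectation over two independent records.

Differential privacy (DP) for these problems was studied by [Huai *et al.*, 2020; Yang *et al.*, 2021], and [Xue *et al.*, 2021] obtained optimal population errors for smooth convex and strongly convex losses. These works assume a trusted curator. Their optimal rates are those of pointwise learning, since a curator can treat a pair of records as one sample.

In the local model (LDP) there is no curator [Kasiviswanathan *et al.*, 2011]. Pointwise learning survives because each user can randomize her own gradient [Duchi *et al.*, 2014], but a pairwise gradient is known to nobody. Previous work concerns the evaluation of one pairwise statistic. [Bell *et al.*, 2020] treated several kernels. [Ghazi *et al.*, 2023] characterized the non-interactive error by a factorization norm, and gave an interactive protocol for $n$ at least a polynomial in that norm. For one scalar $s$-Hölder kernel with $s<m/2$, their non-interactive bound gives error $\tilde O((n\epsilon^2)^{-s/m})$. This leaves the following question.

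**What is the optimal population error of pairwise learning without a trusted curator, and which losses are harder than pointwise ones?**

Table 1 summarizes the rates. Throughout, $T=n\epsilon^2$.

| Model | Method | Convex | Strongly convex |
|---|---|---|---|
| Central | [Xue *et al.*, 2021] | $\Theta(\frac1{\sqrt n}+\frac d{n\epsilon})$ | $\Theta(\frac1n+\frac{d^2}{n^2\epsilon^2})$ |
| Local, $s\le m/6$ | This paper | $\tilde\Theta(T^{-2s/m})$ | $\tilde\Theta(T^{-4s/m})$ |
| Local, $m/6<s<m/2$ | This paper | $\tilde\Theta(T^{-1/4-s/(2m)})$ | $\tilde\Theta(T^{-1/2-s/m})$ |
| Local, $s\ge m/2$ | This paper | $\tilde\Theta(T^{-1/2})$ | $\tilde\Theta(T^{-1})$ |

Table 1: Population error of pairwise learning under pure privacy, with parameter dimension $d$. The lower bounds for $m/6<s<m/2$ require $d\ge\sqrt T$. All other local bounds hold for every $d$.

Our contributions are as follows.

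- First, we prove the local rates in Table 1 and their analogues for losses on $r$ records (Theorems 1 and 2). Each user sends one bit, while the lower bounds allow arbitrary interaction. For every $s<m/2$, we solve the whole learning problem at a faster rate than the above bound gives for one statistic.
- Second, we drop all smoothness and show that one quantity determines the sample complexity of each individual convex loss (Theorem 3). The gap between the bounds is only polylogarithmic in the size of the data universe.
- Third, we use this characterization to find the exact exponential cost of metric learning with the hinge loss (Theorem 4).

All results concern the number of users. Our protocols are not computationally efficient.

## 2 Preliminaries

There are $n$ users, holding i.i.d. records from an unknown distribution $\mathcal P$ on a universe $\mathcal D$. We assume $0<\epsilon\le1$. Unmarked norms are Euclidean and unmarked logarithms are natural.

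**Definition 1 (Local differential privacy).** A protocol starts from a public random seed. At each step, the server uses the seed and the transcript to select a user, who posts a bit that may depend on these, her record and her private coins. Users may speak repeatedly. The protocol stops almost surely, and its output is a function of the seed and the transcript. It is $\epsilon$-LDP if, for every seed, changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

In a *one-bit protocol*, each user speaks at most once. She receives a query $f:\mathcal D\to\{\pm1\}$ and reports $f(z)$, flipped with probability $1/(1+e^\epsilon)$. Such protocols are $\epsilon$-LDP.

A *kernel* of order $r$ is a vector-valued function $G$ on $\mathcal D^r$. We write $G[\mathcal P]=\mathbb E\,G(z_1,\dots,z_r)$, where the $z_i\sim\mathcal P$ are independent.

**Definition 2.** Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter at most 1. A loss $\ell(w;z_1,\dots,z_r)$ has population risk $L_{\mathcal P}(w)=\ell(w;\cdot)[\mathcal P]$ and **population error**
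$$\mathrm{Err}_{\mathcal P}(w)=L_{\mathcal P}(w)-\min_{w'\in\mathcal C}L_{\mathcal P}(w').$$
Let $R_n(\ell)$ be the infimum of $\sup_{\mathcal P}\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)$ over $\epsilon$-LDP protocols with output $\hat w\in\mathcal C$.

Pointwise, pairwise and triplet learning correspond to $r=1,2,3$. We regard $r$ as a constant.

**Definition 3.** Let $\mathcal D$ be finite, and let $p$ be a random distribution on $\mathcal D$ that takes finitely many values. Its law is called a *prior*. Define
$$V(p)=\max_{f\in\{\pm1\}^{\mathcal D}}\mathrm{Var}\,\langle f,p\rangle,\qquad b(p)=\min_{w\in\mathcal C}\mathbb E\,\mathrm{Err}_p(w).$$

Thus $V(p)$ measures how much one query can reveal, and $b(p)$ is the error of a learner who knows only the prior.

## 3 Hölder Smooth Case

**Assumption 1:** $\mathcal D=[0,1]^m$, and each $\ell(\cdot;z_1,\dots,z_r)$ is convex and differentiable on a neighborhood of $\mathcal C$. For each $w\in\mathcal C$, the kernel $\nabla\ell(w;\cdot)$ has $s$-Hölder norm at most 1 (Definition 4).

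In this section $T\ge2$. Constants depend only on $r,m,s$, and $\tilde O$ hides powers of $\log T$. Put
$$\rho=\frac sm,\qquad \kappa=\min\Big\{\frac{r\rho}{r-1},\ \frac14+\frac\rho2,\ \frac12\Big\},$$
where the first entry is omitted for $r=1$.

We first let the server know a prior, and later remove it by minimax duality. Learning all of $p$ is too expensive. Algorithm 1 therefore pursues short *summaries* $Z_0,\dots,Z_J$, which are random variables jointly distributed with $p$. The records are i.i.d. from $p$ given $p$ and the summaries. Nobody observes the summaries, which serve only to choose the queries.

**Algorithm 1** Summary-Directed Queries

**Input:** a prior, summaries $Z_j$ taking at most $e^{H_j}$ values with $H_j>0$, and a number of steps $t\le n$.

1. Start with the empty transcript $h$ and repeat Steps 2–3 for $t$ users.
2. Choose $j$ and $f\in\{\pm1\}^{\mathcal D}$ to maximize $\mathrm{Var}\big(\langle f,\mathbb E[p\mid h,Z_j]\rangle\mid h\big)/H_j$.
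3. Send $f$ to the next user and append her randomized bit to $h$.
4. Return $h$ and $\mu=\mathbb E[p\mid h]$.

**Lemma 1.** *Let $V_j(h)$ be $V(\mathbb E[p\mid h,Z_j])$, computed conditionally on $h$. There is a deterministic $t<n$ such that, after $t$ steps, for all $j$,*
$$\mathbb E\,V_j(h)\le 18(J+1)H_j/T.$$

We use one summary for each spatial resolution. At coarse resolutions it is a rounded table of local moments of $p$. At fine resolutions it is a small fictitious sample from $p$. The next lemma allows the kernel to be chosen *after* the interaction. One run then suffices for optimization, with no need to divide the users among gradient steps.

**Lemma 2.** *Let $\mathcal D\subset[0,1]^m$ be finite, with $|\mathcal D|\ge2$ and $\log|\mathcal D|=O(\log T)$. There is $\tau=\tilde O(T^{-\kappa})$ such that every prior admits summaries and a value of $t$ with the following property. If a kernel $G$ of $s$-Hölder norm at most 1 is chosen as a function of $h$, then*
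$$\Pr\big(\|G[p]-G[\mu]\|>\tau\big)\le1/20.$$

In Appendix C.3 we derive two one-bit protocols from Lemma 2. For every fixed $p$, each succeeds with probability at least $7/8$.

- **Propose** returns a distribution $\mu$ and a minimizer $w$ of $L_\mu$ with $\|\nabla L_p(w)-\nabla L_\mu(w)\|\le20\tau$.
- **Check**$(w)$ returns an estimate of $\nabla L_p(w)$ with error at most $20\tau$.

Let $S(w,g)$ be the distance from $-g$ to the normal cone of $\mathcal C$ at $w$.

**Algorithm 2** Locally Private Propose and Check

1. Each user rounds her record to a uniform grid of spacing $\Theta(T^{-1/\min\{s,1\}})$.
2. Let $B=\lceil20\log T\rceil$. Form $B+B^2$ groups of $\lfloor n/(B+B^2)\rfloor$ users, and take $\tau$ from Lemma 2 for this group size. Each run below uses a new group.
3. Run Propose $B$ times, obtaining $w_1,\dots,w_B$.
4. For each $i$, run Check$(w_i)$ $B$ times. Let $g_i$ be one of these estimates that is within $40\tau$ of more than half of them, or the first estimate if there is none.
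5. Return the $w_i$ minimizing $S(w_i,g_i)$.

**Theorem 1.** Under Assumption 1, Algorithm 2 is $\epsilon$-LDP, and for every $d$ and $\mathcal P$ its output satisfies
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)\le\tilde O(T^{-\kappa}).$$
If the loss is also $\alpha$-strongly convex, then
$$\mathbb E\,\mathrm{Err}_{\mathcal P}(\hat w)\le\tilde O(T^{-2\kappa}/\alpha).$$

**Theorem 2.** For $d\ge1$, let
$$\delta=\max\Big\{T^{-\frac{r\rho}{r-1}},\ \frac{\min\{d,\sqrt T\}^{1/2-\rho}}{\sqrt T},\ \frac1{\sqrt T}\Big\},$$
omitting the first entry for $r=1$. Some loss satisfying Assumption 1 has $R_n(\ell)=\Omega(\delta)$. For every $\alpha\in[\delta,1]$, some $\alpha$-strongly convex loss satisfying Assumption 1 has $R_n(\ell)=\Omega(\delta^2/\alpha)$.

**Remark 1.** We have $\delta=T^{-\kappa}$ if $d\ge\sqrt T$, so the theorems determine the dimension-free rate for all $r,m,s$. Order $r$ has a worse exponent than order 1 exactly when $\rho<\frac{r-1}{2(r+1)}$. This threshold is $1/6$ for pairs and $1/4$ for triplets. At or below the threshold, and for $\rho\ge1/2$, the bounds already match for $d=1$. For intermediate $\rho$ and $d<\sqrt T$, we do not determine the optimal dependence on $d$.

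## 4 General Convex Case

Section 3 concerns the hardest loss in a class. We now ask about a given loss.

**Assumption 2:** $|\mathcal D|=N\ge2$ is finite, and each $\ell(\cdot;z_1,\dots,z_r)$ is convex and 1-Lipschitz on $\mathcal C$.

A prior obstructs learning if it leaves the solution uncertain while every query has small variance. We measure the strongest such obstruction by
$$\Lambda(\beta)=\sup_{p:\,V(p)>0}\frac{(b(p)-\beta)_+}{V(p)}.$$

**Theorem 3.** Under Assumption 2, let $n(\beta)$ be the least $n$ with $R_n(\ell)\le\beta$. For $0<\beta<1$,
$$\frac{\Lambda(2\beta)}{4\epsilon^2}\ \le\ n(\beta)\ \le\ O\Big(\frac{(1+\Lambda(\beta/2))\log^2N}{\beta^3\epsilon^2}\Big).$$
The upper bound is attained by a one-bit protocol.

**Corollary 1.** Let $r=2$.

(a) Every loss satisfying Assumption 2 has $\Lambda(\beta)=O(\sqrt N+1/\beta)$.

(b) Let $\mathcal C=[-\frac12,\frac12]$ and $\ell(w;z,z')=w\,g(z,z')$, where $g$ is a uniformly random sign matrix. With probability at least $1-1/N$, we have $n(\beta)=O(\log^4N/(\beta^4\epsilon^2))$.

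**Remark 2.** $\Lambda$ is a Bayesian form of the decision-estimation coefficient [Foster *et al.*, 2021], which [Chen and Rakhlin, 2025] developed for LDP. Applying their general bound to a net of all distributions loses a factor of order $N$. By Corollary 1(a), this exceeds the whole range of $\Lambda$ at constant accuracy. Theorem 3 reduces the loss to $\log^2N$, although the risk is nonlinear in $\mathcal P$.

Corollary 1(b) shows that the factorization norm cannot replace $\Lambda$. A random sign matrix has factorization norm of the largest possible order, $\sqrt N$ [Linial *et al.*, 2007], yet the associated problem is easy.

## 5 Metric Learning

Consider the metric learning example of [Xue *et al.*, 2021], with the hinge function in place of the logistic function:
$$\ell(W;z,z')=\Big(1-yy'\big(1-(x-x')^\top W(x-x')\big)\Big)_+,\qquad \mathcal C=\{W\succeq0:\|W\|_F\le1\}.$$
Here $W$ is $d\times d$, and we do not normalize the loss or the diameter. Records $z=(x,y)$ have $x\in\{\pm1\}^d$ when $y=1$, and $x\in\{\pm\frac12\}^d$ when $y=-1$.

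**Theorem 4.** For all large odd $d$, the number of users needed for expected population error $1/(100d^2)$ under $\epsilon$-LDP is at least $\Omega(d^{-3}2^{d/2}/\epsilon^2)$ and at most $O(d^{11}2^{d/2}/\epsilon^2)$.

A trusted curator needs only polynomially many records under approximate DP [Yang *et al.*, 2021]. In the local model, by Corollary 1(a), this problem is within a factor $\mathrm{poly}(d)$ of the hardest pairwise problem on its universe.

## References

[Bassily, 2019] R. Bassily. Linear queries estimation with local differential privacy. *AISTATS*, 2019.

[Bell *et al.*, 2020] J. Bell, A. Bellet, A. Gascón, T. Kulkarni. Private protocols for U-statistics in the local model and beyond. *AISTATS*, 2020.

[Butucea *et al.*, 2023] C. Butucea, A. Rohde, L. Steinberger. Interactive versus noninteractive locally differentially private estimation: Two elbows for the quadratic functional. *Annals of Statistics*, 2023.

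[Chen and Rakhlin, 2025] F. Chen, A. Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.

[Dong and Van Roy, 2018] S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.

[Duchi *et al.*, 2014] J. Duchi, M. Jordan, M. Wainwright. Privacy aware learning. *Journal of the ACM*, 2014.

[Duchi and Rogers, 2019] J. Duchi, R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.

[Feldman and Ghazi, 2017] V. Feldman, B. Ghazi. On the power of learning from $k$-wise queries. *ITCS*, 2017.

[Foster *et al.*, 2021] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[Ghazi *et al.*, 2023] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. *NeurIPS*, 2023.

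[Huai *et al.*, 2020] M. Huai, D. Wang, C. Miao, J. Xu, A. Zhang. Pairwise learning with differential privacy guarantees. *AAAI*, 2020.

[Kasiviswanathan *et al.*, 2011] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

[Lattimore and Szepesvári, 2019] T. Lattimore, C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[Linial *et al.*, 2007] N. Linial, S. Mendelson, G. Schechtman, A. Shraibman. Complexity measures of sign matrices. *Combinatorica*, 2007.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

[Nemirovski and Yudin, 1983] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nesterov, 1998] Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.

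[Raghavendra and Tan, 2012] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[Russo and Van Roy, 2018] D. Russo, B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 2018.

[Taylor, 1992] D. Taylor. *The Geometry of the Classical Groups*. Heldermann, 1992.

[Xue *et al.*, 2021] Z. Xue, S. Yang, M. Huai, D. Wang. Differentially private pairwise learning revisited. *IJCAI*, 2021.

[Yang *et al.*, 2021] Z. Yang, Y. Lei, S. Lyu, Y. Ying. Stability and differential privacy of stochastic gradient descent for pairwise learning with non-smooth loss. *AISTATS*, 2021.

## A More Definitions

**Definition 4.** Let $s>0$ and $s_0=\lceil s\rceil-1$. A map $G:[0,1]^{rm}\to\mathbb R^d$ has *$s$-Hölder norm* at most $c$ if its partial derivatives of orders $0,\dots,s_0$ have norm at most $c$, and those of order $s_0$ satisfy $\|\partial G(u)-\partial G(v)\|\le c\|u-v\|_\infty^{s-s_0}$.

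**Definition 5.** A kernel has *width* $M$ if
$$G(z_1,\dots,z_r)=\sum_{a\in[M]^r}\phi_{a_1}(z_1)\cdots\phi_{a_r}(z_r)\,G_a,$$
where $\|G_a\|\le1$ and the feature map $\phi:\mathcal D\to\mathbb R^M$ satisfies $\|\phi(z)\|_1\le1$. Such a kernel is bounded by 1. We write $\phi(p)=\sum_zp_z\phi(z)$.

We use three standard facts.

**Fact 1** [Nesterov, 1998]. If $A\succeq0$ and $\|u_z\|\le1$, then $\sum_{z,z'}A_{zz'}\langle u_z,u_{z'}\rangle\le\frac\pi2\max_{f\in\{\pm1\}^{\mathcal D}}f^\top Af$. Taking $A$ to be the covariance of a random distribution $p$ with mean $\mu$ gives
$$\mathbb E\Big\|\sum_z(p_z-\mu_z)u_z\Big\|^2\le2V(p).$$

**Fact 2 (Minimax).** Let $\mathcal D$ be finite, let outputs range over a compact metric space, and let the cost be jointly continuous in the output and $p$. Suppose that for each prior some one-bit protocol has expected cost at most $c$. Then for each $c'>c$, a finite mixture of one-bit protocols has expected cost at most $c'$ for every $p$.

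Indeed, there are finitely many query trees of depth $n$, and each has a compact set of output rules. By uniform continuity we may replace the protocols and the simplex by finite nets and apply von Neumann's theorem.

**Fact 3** [Nemirovski and Yudin, 1983]. For convex 1-Lipschitz losses on a set of diameter at most 1, averaged projected stochastic subgradient descent on $k$ independent samples has expected population error at most $1/\sqrt k$.

## B Related Work

[Butucea *et al.*, 2023] showed that interaction improves the local rate for one quadratic functional, the integrated squared density. Dimension-free errors of order $T^{-1/4}$ for linear queries appear in [Bassily, 2019]. [Feldman and Ghazi, 2017] separated queries of different orders, including under local privacy, using hyperplanes over finite fields. Our second instance for Theorem 2 adapts their construction.

Algorithm 1 follows information-directed sampling [Russo and Van Roy, 2018]. Targeting a compressed parameter is an idea of [Dong and Van Roy, 2018], and removing the prior by duality follows [Lattimore and Szepesvári, 2019]. The entropy argument in Lemma 3 is the pinning lemma of [Montanari, 2008; Raghavendra and Tan, 2012]. Step 4 of Algorithm 2 is the confidence amplification of [Nemirovski and Yudin, 1983]. Lemma 6 uses the usual factorization of transcript probabilities, as in [Duchi and Rogers, 2019].

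Our contribution is to direct the queries at a fictitious sample, which makes polynomial risks accessible at a logarithmic entropy cost, and to show that the resulting bounds are sharp.

## C Omitted Proofs

### C.1 Proof of Lemma 1

Let $h_t$ be the transcript after $t$ steps, and set
$$\Psi_t=\sum_{j=0}^JH(Z_j\mid h_t)/H_j\in[0,J+1].$$
Fix $h_t=h$. Let $(j,f)$ be the pair chosen in Step 2 and let $Y\in\{\pm1\}$ be the reply. With $c=\tanh(\epsilon/2)\ge\epsilon/3$,
$$\mathbb E[Y\mid h,Z_j]=c\,\langle f,\mathbb E[p\mid h,Z_j]\rangle.$$
By Pinsker's inequality, the KL divergence between signs with means $u$ and $v$ is at least $(u-v)^2/2$. Hence $I(Y;Z_j\mid h_t=h)\ge c^2V_j(h)/2$. The information gained about each other summary is nonnegative, so
$$\Psi_t-\Psi_{t+1}\ge\frac{\epsilon^2}{18}\,\mathbb E\max_j\frac{V_j(h_t)}{H_j}.$$
Sum over $0\le t<n$ and choose the smallest term. □

### C.2 Proof of Lemma 2

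We need three lemmas. The first says that a short sample from $p$ nearly determines each polynomial statistic of $p$.

**Lemma 3.** *Let $p$ be a random distribution on $N\ge2$ points, and let $X_1,X_2,\dots$ be i.i.d. from $p$ given $p$. For an integer $k\ge1$, put $Z=(X_1,\dots,X_{(r+1)k})$ and $\eta=r\sqrt{\log N/k}$. There is $i\in[rk,(r+1)k)$ such that $p'=\mathbb E[p\mid X_{\le i}]$ satisfies:*

*(a) $V(p')\le V(\mathbb E[p\mid Z])$;*

*(b) $\mathbb E\|G[p]-G[p']\|\le k^{-1/2}+\eta$ for each fixed kernel bounded by 1;*

*(c) under Assumption 2, $b(p)\le b(p')+k^{-1/2}+2\eta$.*

*Proof.* Part (a) is Jensen's inequality.

By exchangeability, $e_i=H(X_{i+1}\mid X_{\le i})$ is nonincreasing and lies in $[0,\log N]$. The conditional law of the next $r$ records is $\Pi_i=\mathbb E[p^{\otimes r}\mid X_{\le i}]$. Its expected KL divergence from the product of its marginals is $\sum_{l=0}^{r-1}(e_i-e_{i+l})$. Summing over the $k$ allowed values of $i$ gives at most $\frac{r^2}2\log N$. By Pinsker's inequality, some $i$ satisfies
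$$\mathbb E\|\Pi_i-p'^{\otimes r}\|_1\le\eta.\tag{1}$$

The average of $G$ over $k$ disjoint $r$-tuples of $X_{\le i}$ estimates $G[p]$ with mean squared error at most $1/k$. The conditional expectation $\mathbb E[G[p]\mid X_{\le i}]$ does at least as well. By (1), its expected distance from $G[p']$ is at most $\eta$. This proves (b).

For (c), subtract $\ell(w_0;\cdot)$ for a fixed $w_0\in\mathcal C$. This preserves population errors and ensures $|\ell|\le1$. By (1),
$$|\mathbb E L_p(w)-\mathbb E L_{p'}(w)|\le\eta\tag{2}$$
whenever $w$ is a function of $X_{\le i}$. Let $\bar w$ be the output of Fact 3 on the $k$ tuples. Then
$$\mathbb E\min L_p\ge\mathbb E L_p(\bar w)-k^{-1/2}\ge\mathbb E\min L_{p'}-\eta-k^{-1/2}.$$
Combining this with (2) for constant $w$ proves (c). □

**Lemma 4.** *Let $G$ have width $M$, and let $p'$ be a random distribution with mean $\mu$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le2^{r+1}V(p')$ and*
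$$\|G[p']-G[\mu]\|\le2^r\max_{1\le i\le r}M^{(i-1)/2}\xi^{i/2}.$$

*Proof.* Put $\Delta=p'-\mu$ and $x=\sum_z\Delta_z\phi(z)$. By multilinearity, $G[p']-G[\mu]=\sum_{\emptyset\ne I\subseteq[r]}G_I$, where $G_I$ has $\Delta$ in the arguments indexed by $I$ and $\mu$ elsewhere.

Fix $I$, let $i=|I|$, and distinguish one element of $I$. For $y\in[M]^{i-1}$, define $g(z,y)$ by contracting the array $(G_a)$ with $\phi(z)$ in the distinguished position, with the basis vectors indexed by $y$ in the other positions of $I$, and with $\phi(\mu)$ elsewhere. Then $\|g(z,y)\|\le1$, so the concatenation $u^I_z=M^{-(i-1)/2}(g(z,y))_y$ has norm at most 1. By Cauchy–Schwarz,
$$\|G_I\|=\Big\|\sum_yx_{y_1}\cdots x_{y_{i-1}}\sum_z\Delta_zg(z,y)\Big\|\le M^{(i-1)/2}\|x\|^{i-1}\Big\|\sum_z\Delta_zu^I_z\Big\|.$$
Take $\xi=\|x\|^2+\sum_I\|\sum_z\Delta_zu_z^I\|^2$ and apply Fact 1 to its $2^r$ terms. □

**Lemma 5.** *If $G$ has $s$-Hölder norm at most 1, then for every $J$,*
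$$\sup\Big\|G-C\sum_{j=0}^J2^{-js}G_j\Big\|\le C2^{-Js},$$
*where $C=C(r,m,s)$ and $G_j$ has width $M_j=\Theta(2^{jm})$. The feature map $\phi^j$ of $G_j$ does not depend on $G$.*

*Proof.* On each dyadic cube of side $2^{-j}$ in $[0,1]^{rm}$, let $P_j$ be the degree-$s_0$ Taylor polynomial of $G$ at the center. Put $P_{-1}=0$. Then $G-P_j$ and $P_j-P_{j-1}$ are uniformly $O(2^{-js})$.

Write $P_j-P_{j-1}$ on each cube in local coordinates ranging over $[0,1]$. Its coefficients have norm $O(2^{-js})$, independently of $d$. To see this, take an inner product with any unit vector and use equivalence of norms on scalar polynomials of degree at most $s_0$.

As features, use the indicator of a dyadic cube of $[0,1]^m$ times a local monomial of degree at most $s_0$, divided by the number of such monomials. □

*Proof of Lemma 2.* Take $J=\lceil s^{-1}\log_2T\rceil$, so that the remainder in Lemma 5 is $O(1/T)$. For each $j\le J$, write $M=M_j$ and choose the summary as follows.

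- If $M\le\sqrt T$, let $Z_j$ be $\phi^j(p)$ rounded down coordinatewise to multiples of $1/(MT)$. Then $H_j=O(M\log T)$.
- If $M>\sqrt T$, let $Z_j$ be the sample of Lemma 3 with $k=\lceil k_*\rceil$, where $k_*=(T^r/M^{r-1})^{1/(r+1)}$. Then $H_j=O(k\log T)$.

Take $t$ from Lemma 1. Given $h$, the kernels $G_j$ are fixed, and the fictitious records are still i.i.d. given $p$. We may therefore apply Lemmas 3 and 4 conditionally on $h$ and then average over $h$. We use Markov's inequality at most twice per level, each time with failure probability $1/(40(J+1))$.

*Case $M\le\sqrt T$.* Put $p'=\mathbb E[p\mid h,Z_j]$. The vectors $\phi^j(p)$ and $\phi^j(p')$ lie in the same rounding box, so their $\ell_1$ distance is at most $1/T$. Thus $\|G_j[p]-G_j[p']\|\le r/T$. Lemmas 1 and 4 and Markov's inequality give $\xi=\tilde O(M/T)$. Moreover,
$$M^{(i-1)/2}(M/T)^{i/2}=\sqrt{M/T}\,(M^2/T)^{(i-1)/2}\le\sqrt{M/T}.$$

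*Case $M>\sqrt T$ and $k_*\ge1$.* Take $p'$ from Lemma 3. Markov's inequality gives $\|G_j[p]-G_j[p']\|=\tilde O(k_*^{-1/2})$ and, using Lemmas 1, 3(a) and 4, $\xi=\tilde O(k_*/T)$. Since $(Mk_*/T)^{r+1}=M^2/T>1$,
$$\max_{i\le r}M^{(i-1)/2}(k_*/T)^{i/2}=M^{(r-1)/2}(k_*/T)^{r/2}=k_*^{-1/2}.$$

*Case $k_*<1$.* We use $\|G_j[p]-G_j[\mu]\|\le2$.

Hence, with probability at least $19/20$, every level satisfies $\|G_j[p]-G_j[\mu]\|=\tilde O(e(M_j))$, where
$$e(M)=\begin{cases}\sqrt{M/T},&M\le\sqrt T,\\ \min\{1,(M^{r-1}/T^r)^{1/(2r+2)}\},&M>\sqrt T.\end{cases}$$
Since $2^{-js}=\Theta(M_j^{-\rho})$, the total error is $\tilde O(\max_{M\ge1}M^{-\rho}e(M))$.

The function $M^{-\rho}e(M)$ is continuous, piecewise a power of $M$, and eventually decreasing. Its maximum is attained at $M=1$, at $M=\sqrt T$, or, for $r\ge2$, at $M=T^{r/(r-1)}$. The values there are $T^{-1/2}$, $T^{-1/4-\rho/2}$ and $T^{-r\rho/(r-1)}$. Their maximum is $T^{-\kappa}$. □

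### C.3 Proof of Theorem 1

Each user sends at most one randomized bit, which proves privacy.

The function $S(w,\cdot)$ is 1-Lipschitz. Write $S=S(w,\nabla L_{\mathcal P}(w))$, and note that $S\le1$. By the definition of the normal cone, $\langle\nabla L_{\mathcal P}(w),w-w'\rangle\le S\|w-w'\|$ for all $w'\in\mathcal C$. Convexity and strong convexity give, respectively,
$$\mathrm{Err}_{\mathcal P}(w)\le S,\qquad \mathrm{Err}_{\mathcal P}(w)\le\max_{u\ge0}\Big(Su-\frac\alpha2u^2\Big)=\frac{S^2}{2\alpha}.$$
It therefore suffices to prove $\mathbb ES^2=\tilde O(T^{-2\kappa})$ at the output. We may assume that $T$ exceeds a large constant, since otherwise any output will do.

Let $p$ be the law of a rounded record. Then $\|\nabla L_p-\nabla L_{\mathcal P}\|=O(1/T)$ on $\mathcal C$, and the grid has $T^{O(1)}$ points. Each group has $\Omega(n/\log^2T)$ users, so $\tau=\tilde O(T^{-\kappa})$.

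To construct Propose, let the outputs be the pairs $(\mu,w)$ in which $w$ minimizes $L_\mu$. This set is compact. The cost
$$\min\{1,\ \|\nabla L_p(w)-\nabla L_\mu(w)\|/(20\tau)\}$$
is continuous, because differentiable convex functions have continuous gradients. Given a prior, run Algorithm 1, choose a minimizer $w$ of $L_\mu$, and apply Lemma 2 to $G=\nabla\ell(w;\cdot)$. The expected cost is at most $1/20+1/20$. Fact 2 gives a protocol with expected cost at most $1/8$ for every $p$, and hence failure probability at most $1/8$. The same argument with $w$ fixed constructs Check$(w)$, which returns $\nabla L_\mu(w)$.

A successful proposal has $S(w,\nabla L_p(w))\le20\tau$, since $S(w,\nabla L_\mu(w))=0$. By Hoeffding's inequality, except with probability $8^{-B}+Be^{-9B/32}\le1/T$, some proposal succeeds and more than half of the checks for each $w_i$ succeed. In that event, $\|g_i-\nabla L_p(w_i)\|\le60\tau$ for every $i$. The output then has $S\le140\tau+O(1/T)$. The exceptional event contributes at most $1/T\le T^{-2\kappa}$ to $\mathbb ES^2$. □

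### C.4 Proof of Theorem 2

**Lemma 6.** *Fix an $\epsilon$-LDP protocol on a finite universe, and let $\mathbb Q_p$ be the law of its seed and transcript under $p$. For fixed $\mu$ and random $p$,*
$$\mathbb E\,\mathrm{KL}(\mathbb Q_\mu\|\mathbb Q_p)\le4T\max_{f\in\{\pm1\}^{\mathcal D}}\mathbb E\langle f,p-\mu\rangle^2.\tag{3}$$
*Moreover, for any cost $c(p,w)\in[0,K]$, the output on records drawn from $p$ satisfies*
$$\mathbb E\,c(p,\hat w)\ge\tfrac12\Big(\inf_w\mathbb E\,c(p,w)-4KT\,V(p)\Big).\tag{4}$$

*Proof.* Condition on the seed. Independence of the private coins gives $\Pr(h\mid z_1,\dots,z_n)=\prod_ia_{i,h}(z_i)$. For each possible transcript, privacy implies that the factors are positive and that $a_{i,h}(z)\le e^\epsilon a_{i,h}(z')$.

Put $f_{i,h}=a_{i,h}/\langle a_{i,h},\mu\rangle-1$ and $u_i=\langle f_{i,h},p-\mu\rangle$. Then
$$|f_{i,h}|\le2\epsilon,\qquad u_i\ge e^{-1}-1,\qquad \frac{\mathbb Q_p(h)}{\mathbb Q_\mu(h)}=\prod_i(1+u_i).$$
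Each $u_i$ has mean zero under $\mathbb Q_\mu$, because $1+u_i$ is the likelihood ratio obtained by changing only the distribution of user $i$. Since $-\log(1+u)\le-u+u^2$ for $u\ge e^{-1}-1$,
$$\mathrm{KL}(\mathbb Q_\mu\|\mathbb Q_p)\le\sum_i\mathbb E_{h\sim\mathbb Q_\mu}u_i^2.$$
Here $h$ is independent of $p$. Averaging over $p$ proves (3), because a convex function on a cube is maximized at a vertex.

For (4), take $\mu=\mathbb Ep$. The variational formula for KL divergence, together with $e^x\le1+2x$ on $[0,1]$, gives
$$\mathbb E_{\mathbb Q_\mu}c(p,\hat w)\le K\,\mathrm{KL}(\mathbb Q_\mu\|\mathbb Q_p)+2\,\mathbb E_{\mathbb Q_p}c(p,\hat w).$$
Average over $p$ and use (3). On the left, $\hat w$ is independent of $p$. □

*Embedding a finite instance.* Let $g$ be a kernel on $N$ points with values in the unit ball of $\mathbb R^d$. Place the points at the centers of distinct grid cubes of side $1/\lceil N^{1/m}\rceil$ in $[0,1]^m$. Let $\psi_a$ be a rescaled copy of a fixed smooth bump, supported inside cube $a$ and equal to 1 at its center. For a small constant $c_0\le1/2$ and $\eta=c_0N^{-\rho}$, the kernel
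$$\tilde g(z_1,\dots,z_r)=\eta\sum_{a\in[N]^r}\psi_{a_1}(z_1)\cdots\psi_{a_r}(z_r)\,g(a)$$
has $s$-Hölder norm at most $1/2$, since its summands have disjoint supports.

Let $\mathcal C$ be the ball of radius $1/2$ and let $\ell=\frac\alpha2\|w\|^2-\langle w,\tilde g\rangle$, with $\alpha=0$ in the convex case. Assumption 1 holds.

In both instances below, $\tilde g[p]=\theta\sigma/\sqrt M$ for a number $\theta>0$ and a uniform $\sigma\in\{\pm1\}^M$, padded with zeros to dimension $d$. Suppose that $w_i\sigma_i\le0$ for a fraction $x$ of these $M$ coordinates. If $\alpha=0$, then
$$\mathrm{Err}_p(w)\ge\theta\,\big\|w-\sigma/(2\sqrt M)\big\|^2\ge x\theta/4.$$
If $\alpha\ge2\theta$, then
$$\mathrm{Err}_p(w)=\tfrac\alpha2\big\|w-\tilde g[p]/\alpha\big\|^2\ge x\theta^2/(2\alpha).$$
It remains to show that $\mathbb Ex=\Omega(1)$ for suitable $\theta$.

*First instance.* Let $M$ be either $1$ or $\lfloor\min\{d,\sqrt T\}\rfloor$. On $[M]\times\{\pm1\}$, put
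$$p_\sigma(i,y)=\frac{1+ay\sigma_i}{2M},\qquad a=\frac M{8\sqrt T}.$$
Let $g=y\,\mathbf e_i$ when the first record is $(i,y)$. Then
$$\theta=\tfrac\eta8\sqrt{M/T}=\Theta(M^{1/2-\rho}/\sqrt T).$$
Flipping one coordinate of $\sigma$ changes $p_\sigma$ by $2a/M$ in $\ell_1$. By (3), the two transcript laws have KL divergence at most $1/4$, and thus total variation distance at most $1/2$. Hence $\mathbb Ex\ge1/4$.

*Second instance ($r\ge2$).* Let $q$ be the least power of two with $q^{r-1}\ge16T$. On $\mathbb F_q^{r-1}\times\mathbb F_q$, let $p$ be uniform on the graph of a uniformly random affine function $u\mapsto\langle a,u\rangle+a_0$. The values of this function are pairwise independent, so $V(p)\le q^{1-r}$.

Fix a balanced map $\chi:\mathbb F_q\to\{\pm1\}$ and set $\sigma=\chi(a_1)$, so that $M=1$. If $r$ records have affinely independent first components, they determine an affine function, and we let $g$ be $\chi$ of its first slope coefficient. Otherwise let $g=0$. Then
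$$g[p]=\sigma\prod_{i=1}^{r-1}(1-q^{-i}),$$
and the product is at least $1/4$. Since $N=q^r$, we have $\theta=\Theta(T^{-r\rho/(r-1)})$. Applying (4) to the cost $x$ gives $\mathbb Ex\ge\frac12(\frac12-\frac14)=\frac18$.

Choose the instance with the largest $\theta$. Then $\theta=\Omega(\delta)$. Also $2\theta\le\delta$, because $c_0\le1/2$, so the condition $\alpha\ge2\theta$ holds in the strongly convex case. □

### C.5 Proof of Theorem 3

Apply (4) with $c(p,w)=\mathrm{Err}_p(w)$ and $K=1$. If $R_n(\ell)\le\beta$, then $4TV(p)\ge b(p)-2\beta$ for every prior. This is the lower bound.

For the upper bound, put $\lambda=\Lambda(\beta/2)$. Every random distribution $p'$ satisfies $b(p')\le\beta/2+\lambda V(p')$. This includes the case $V(p')=0$, in which $p'$ is constant and $b(p')=0$.

Given a prior, run Algorithm 1 with the sample of Lemma 3 as its only summary, and output a minimizer of the posterior expected error. Apply Lemma 3(a,c) conditionally on $h$, and then Lemma 1. The expected error is at most
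$$\frac\beta2+\frac{18\lambda(r+1)k\log N}T+\frac{1+2r\sqrt{\log N}}{\sqrt k}.$$
Choose $k=\Theta(\beta^{-2}\log N)$ so that the last term is at most $\beta/8$. The middle term is at most $\beta/8$ once $T\ge C(1+\lambda)\beta^{-3}\log^2N$. Fact 2 now gives error at most $\beta$ for every distribution. □

### C.6 Proof of Corollary 1

Let $\mu=\mathbb Ep$ and let $w$ minimize $L_\mu$. Extend the losses to convex 1-Lipschitz functions on $\mathbb R^d$. By the subdifferential sum rule, there are $G(z,z')\in\partial\ell(w;z,z')$ such that $-G[\mu]$ lies in the normal cone of $\mathcal C$ at $w$. Since $G[p]$ is a subgradient of $L_p$ at $w$,
$$b(p)\le\mathbb E\|G[p]-G[\mu]\|.\tag{5}$$

(a) With indicator features, $G$ has width $N$. Lemma 4 gives $b(p)\le C(\sqrt{V(p)}+\sqrt N\,V(p))$. Now use $C\sqrt V\le\beta+C^2V/(4\beta)$.

(b) By Hoeffding's inequality and a union bound, with probability at least $1-1/N$, all $A,A'\subseteq\mathcal D$ satisfy
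$$\Big|\sum_{A\times A'}g\Big|\le C\sqrt{\log N}\,\big(|A|\sqrt{|A'|}+|A'|\sqrt{|A|}\big).$$
For a nonnegative vector $x$ with decreasing rearrangement $(x_{(i)})$ and level sets $A_u=\{z:x_z>u\}$, we have $\int_0^\infty|A_u|\,du=\|x\|_1$ and
$$\int_0^\infty\sqrt{|A_u|}\,du=\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\le\|x\|\sqrt{1+\log N}.$$
Apply this to the positive and negative parts of $\Delta=p-\mu$. Since $\|\Delta\|_1\le2$, we get $|\Delta^\top g\Delta|=O(\|\Delta\|\log N)$.

Fact 1 bounds $\mathbb E\|\Delta\|$, $\mathbb E|\Delta^\top g\mu|$ and $\mathbb E|\mu^\top g\Delta|$ by $\sqrt{2V(p)}$. Thus (5), with $G=g$, gives $b(p)=O(\sqrt{V(p)}\log N)$. Hence $\Lambda(\beta)=O(\log^2N/\beta)$, and Theorem 3 completes the proof. □

### C.7 Proof of Theorem 4

The loss is $4d$-Lipschitz, $\mathcal C$ has diameter at most 2, and $N=2^{d+1}$. After rescaling, Theorem 3 and Corollary 1(a) with $\beta=1/(800d^3)$ give the upper bound. For the lower bound, we construct a prior with $V(p)=O(2^{-d/2})$ and $b(p)\ge1/(45d^2)$.

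*The prior.* Write $d=2\nu+1$, and let $\mathcal E$ be the space of even-weight vectors in $\mathbb F_2^d$. The function $Q(v)=|v|/2\bmod2$ is a quadratic form on $\mathcal E$. Its polar form is $u\cdot v$, which is nondegenerate because $d$ is odd.

We use the following standard properties of such a form [Taylor, 1992]. The space is an orthogonal sum of $\nu-1$ hyperbolic planes and one further nondegenerate plane. Consequently, $\sum_v(-1)^{Q(v)}\chi(v)=\pm2^\nu$ for every character $\chi$ of $\mathcal E$. By Witt's theorem, the isometry group is transitive on the nonzero vectors with $Q=0$.

The decomposition gives a subspace $U$ of dimension $\nu-1$ on which $Q=0$, and a vector $v_1\perp U$ with $Q(v_1)=1$. Put $v_0=0$, so that $Q=\sigma$ on $v_\sigma+U$.

Choose $\sigma\in\{0,1\}$, $a\in\mathcal E$ and an isometry $\gamma$ uniformly and independently. For a number $\omega\in[1/3,2/3]$ fixed below, $p$ generates:

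- with probability $\omega$, the record $((-1)^u,1)$ with $u$ uniform in $a+\gamma U$;
- otherwise, the record $(\frac12(-1)^u,-1)$ with $u$ uniform in $a+\gamma(v_\sigma+U)$.

*Bounding $V(p)$.* Let $\chi$ be a nontrivial character. The set $\{Q=0\}$ has $2^{2\nu-1}\pm2^{\nu-1}$ elements, and $\chi$ sums to $\pm2^{\nu-1}$ over it. By transitivity,
$$\Pr(\chi\equiv1\text{ on }\gamma U)=\frac1{|U|}\sum_{u\in U}\mathbb E\chi(\gamma u)=O(2^{-\nu}).\tag{6}$$
For $f:\mathcal E\to\{\pm1\}$, its average over a uniformly shifted copy of $\gamma U$ has variance
$$\sum_{\chi\ne1}\hat f(\chi)^2\Pr(\chi\equiv1\text{ on }\gamma U)=O(2^{-\nu}).$$
Applying this to both classes gives $V(p)=O(2^{-d/2})$.

*Bounding $b(p)$.* The prior is invariant under coordinate permutations and even sign changes. Averaging $W$ over these symmetries gives $(\mathrm{tr}\,W/d)I\in\mathcal C$. By convexity, $\mathbb EL_p(W)$ therefore has a minimizer of the form $tI$.

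Let $A=\mathbb E|\gamma u|$ for $u$ uniform in $U$. Applying (6) to the coordinate characters gives $A\ge d/4$ for large $d$.

Two records with opposite labels have squared distance $D=d/4+2|v|$, where $v$ is uniform in $\gamma(v_\sigma+U)$. Thus $D\in[d/4,9d/4]$ and $\mathbb E[D\mid\sigma=0]=2A+d/4$. Since $|v|\equiv2\sigma\pmod4$, values of $D$ belonging to different $\sigma$ differ by at least 4. Direct calculation gives
$$F_\sigma(t):=\mathbb E[L_p(tI)\mid\sigma]=2\omega(1-\omega)\Big(ct+\mathbb E[(2-tD)_+\mid\sigma]\Big),\qquad c=A\,\frac{4\omega^2+(1-\omega)^2}{2\omega(1-\omega)}.$$
As $\omega$ ranges over $[1/3,2/3]$, the number $c$ covers $[2A,17A/4]$, which contains $(2A,2A+d/4)$.

Away from its breakpoints, the expression in parentheses has slope $c-\mathbb E[D\mathbf 1\{D<2/t\}\mid\sigma]$. As $t$ and $\sigma$ vary, the subtracted term takes at most $d$ values, none of which depends on $\omega$. Choose $\omega$ so that $c\in(2A,2A+d/4)$ is at distance at least $1/10$ from all of them.

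Each $F_\sigma$ is then convex and piecewise linear, with every slope at least $2/45$ in absolute value. It has a unique minimizer $t_\sigma$ on $[0,\infty)$, which is either 0 or a breakpoint $2/D$. Since $c<\mathbb E[D\mid\sigma=0]$, we have $t_0\ne0$. Therefore
$$|t_0-t_1|\ge\frac8{(9d/4)^2}\ge\frac1{d^2}.$$
Also $t_\sigma\le8/d$, so $t_\sigma I\in\mathcal C$ for $d\ge64$. It follows that
$$b(p)\ge\min_{t\ge0}\frac12\sum_\sigma\big(F_\sigma(t)-F_\sigma(t_\sigma)\big)\ge\frac1{45d^2}.$$

Finally, apply (4) to the population error with $K=8d$. Expected error at most $1/(100d^2)$ forces $32d\,TV(p)\ge1/(450d^2)$. Hence $n\epsilon^2=\Omega(d^{-3}2^{d/2})$. □
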